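# Navigation with $x\ge 3$ Online Delays has Monotone Circuit Exponent $x$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Robust Connection Game, a traveler crosses a timetable with $n$ stations and $m$ connections while an adversary announces up to $x$ delayed departures. Depian et al. decide the game in $O(nm^2(m+1)^{2x})$ time by dynamic programming and ask whether $x$ can be removed from the exponent. We lower the running time to $O(n^{x-1}m\log m)$ and prove three limits on further progress. First, for every fixed $x\ge3$, the worst-case size of monotone circuits for the game lies between $m^{x-o(1)}$ and $O(m^x\log m)$, unconditionally. Such circuits model dynamic programs built from AND and OR. Second, any $O(m^{x-\varepsilon})$-time algorithm for a single $x\ge2$ would beat exhaustive search for quantified Boolean formulas by an exponential factor. Third, with parameter $x$ the game is equivalent to model checking for first-order logic with unary transitive closure. It is thus not fixed-parameter tractable unless FPT = AW[SAT].

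**Keywords:** temporal graphs; online delays; monotone circuits; parameterized complexity

## 1 Introduction

In April 2023, more than one in eight stops of Deutsche Bahn's long-distance trains missed the schedule by a quarter of an hour or more, according to a figure quoted by Depian et al. [8]. A passenger with an important appointment therefore needs a plan that survives some delays. Depian et al. formalize this need as the Robust Connection Game (RCG). Whenever the traveler reaches a station, an adversary may postpone some of its departures, and the traveler then picks a train. The adversary may postpone $x$ trains in total.

Deciding whether the traveler can be sure to arrive is PSPACE-complete [8]. On a single journey, however, one would insure against only a few delays. For a timetable with $n$ stations and $m$ connections, the dynamic program of [8] takes $O(nm^2(m+1)^{2x})$ time, which is already $O(nm^8)$ for three delays. The first open question in [8] is whether time $f(x)\cdot(nm)^{O(1)}$ is possible.

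We study the sharper question of what the exponent is for each $x$. In Section 3 we solve RCG in $O(n^{x-1}m\log m)$ time, which is $O(m^x\log m)$ for fixed $x$. We then prove the following.

1. **The exponent is exactly $x$ for monotone circuits.** The recurrence of [8] uses only AND and OR, so it yields a monotone circuit whose inputs say which trains run. For every fixed $x\ge3$, such circuits need $m^{x-o(1)}$ gates in the worst case, and $O(m^x\log m)$ gates suffice (Theorems 3.7 and 4.6). This needs no complexity assumption.
2. **A smaller exponent for arbitrary algorithms would speed up QBF.** Suppose time $O(m^{x-\varepsilon})$ is possible for some $x\ge2$ and $0<\varepsilon\le1$. Then quantified Boolean formulas with $N$ variables can be evaluated in time $2^{(1-\varepsilon/x)N}$ times a polynomial (Theorem 4.7).
3. **The open question has a negative answer unless FPT = AW[SAT].** With parameter $x$, RCG is equivalent to model checking for first-order logic with unary transitive closure, and it is AW[SAT]-hard (Theorem 5.3). In particular, it is W[$t$]-hard for all $t$.

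The lower bounds rest on one idea. A delay records a choice among nearly $m$ alternatives, but the traveler can read this record only once, by boarding the delayed train. We let the traveler walk through a large formula, making claims about the records, and let the adversary pick one claim to be checked. A single reading then suffices.

**Related work.** We know of no improvement on the bounds of [8]. The reduction there spends one delay per pair of a variable and a clause, so it gives no lower bound for small budgets. We reuse two of its devices: an escape arc forces the adversary to delay a late train that the traveler can catch on a second visit, and a tight changeover tests whether the budget is exhausted.

Neighboring models behave differently. Füchsle et al. [13] give polynomial-time algorithms for delays that are all known in advance or that strike during the ride. In [14] they study routes that are fixed beforehand. That problem is polynomial for constant $x$ and W[1]-hard for $x$ plus the feedback vertex number. Their reduction, like ours, lays out formulas by series and parallel composition. Bellitto et al. [4] consider an adversary who must decide on cancellations at the first visit of a station, and prove NP-hardness for two cancellations.

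Our other tools also have precedents. Splitting the variables of a formula into $x$ blocks is standard [17], and Abboud et al. [1] base lower bounds on general formulas in place of CNFs. The unconditional bound is a reduction from the clique bound of Razborov [18] and Alon and Boppana [3]. Delays act in Section 5 much like the nested pebbles by which Engelfriet and Hoogeboom [10] capture transitive closure logic.

## 2 Preliminaries

We follow the model of [8] and write $D+e$ for $D\cup\{e\}$.

**Temporal graphs.** A temporal graph $G=(V,E)$ has $n$ vertices and $m$ arcs. An arc $e$ leads from $\mathrm{tail}(e)$ to a different vertex $\mathrm{head}(e)$. It has a positive integer time label $t(e)$ and traversal time $\lambda(e)$, and it arrives at $\mathrm{arr}(e)=t(e)+\lambda(e)$. Multi-arcs are allowed. Given a delay length $\delta$ and a set $D\subseteq E$, the graph $G_D$ results from adding $\delta$ to the labels of the arcs in $D$. We write $t_D(e)$ and $\mathrm{arr}_D(e)$ for the times in $G_D$.

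A *position* is a pair $(v,t)$ of a vertex and a time. An arc $e$ is *available* at $(v,t)$ in $G_D$ if $\mathrm{tail}(e)=v$ and $t\le t_D(e)$. Taking it leads to $(\mathrm{head}(e),\mathrm{arr}_D(e))$. A *walk* is a sequence of such steps. In running times, arithmetic on labels has unit cost, and we assume that no vertex is isolated, so $n\le2m$.

### 2.1 The Robust Connection Game

A state is a triple $(v,t,D)$ with $|D|\le x$, and play begins in $(s,1,\emptyset)$. In each round, the adversary makes an *announcement*. This is a set $A\subseteq E\setminus D$ of arcs available at $(v,t)$ with $|D\cup A|\le x$. The traveler then takes an arc that is available in $G_{D\cup A}$. The traveler wins on reaching $z$ and loses when stuck. We may assume that no arc leaves $z$.

> **Robust Connection Game (RCG)**
> *Input:* A temporal graph $G$, vertices $s,z$, and positive integers $x,\delta$.
> *Question:* Can the traveler force a win from $(s,1,\emptyset)$?

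Let $F(v,t,D)$ say whether the traveler can force a win from $(v,t,D)$, whether or not this state can arise in play. Then $F(z,t,D)$ is true, and by [8, Lemma 3.1] we have, for $v\ne z$,

$$F(v,t,D)=\bigwedge_{A}\ \bigvee_{e}\ F\big(\mathrm{head}(e),\mathrm{arr}_{D\cup A}(e),D\cup A\big).\tag{1}$$

Here $A$ ranges over the announcements and $e$ over the arcs available in $G_{D\cup A}$. At most $2m+1$ positions are *relevant*, namely $(s,1)$ and the ends of the arcs with and without delay.

An instance is *plain* if $\delta=1$, all traversal times are $1$, and there are no multi-arcs.

### 2.2 Monotone Circuits

Fix an instance, and let the variable $y_e$ say whether arc $e$ is *in service*. The *winning function* of the instance maps $y$ to true if the traveler wins on the subgraph of arcs in service. It is monotone, since the traveler can ignore additional arcs and delaying them then only wastes budget. For the same reason, it is computed by (1) once the conjunct $y_e$ is added to each innermost term.

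A *monotone circuit* consists of binary AND and OR gates over variables and constants. Let $C_x(m)$ be the least number of gates that suffices for the winning function of every instance with budget $x$ and at most $m$ arcs. The circuit may depend on the instance in any way.

## 3 Solving RCG with Exponent $x$

We first simplify (1). The following lemma says that neither being early nor facing delays that have already been paid for can hurt the traveler.

**Lemma 3.1.** *If $F(v,t,D)$ is true, $t^*\le t$, $D\subseteq D^*$, and $|D^*|\le x$, then $F(v,t^*,D^*)$ is true.*

*Proof.* We use downward induction on $t$. The case $v=z$ is trivial, and it is the only case once $t$ exceeds all delayed labels.

Let $v\ne z$, and let $B\supseteq D^*$ be the set of delayed arcs after some announcement in $(v,t^*,D^*)$. Let $A$ consist of the arcs of $B\setminus D$ that are available at $(v,t)$ in $G_D$. Then $A$ is an announcement in $(v,t,D)$, so the traveler has a winning reply $e$ to it.

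If $e\in D\cup A$, then $e\in B$. If $e\notin D\cup A$, then $e$ is available at $(v,t)$ in $G_D$, and so $e\notin B$ by the choice of $A$. Hence $e$ has the same times in $G_B$ as in $G_{D\cup A}$, and it is available at $(v,t^*)$ in $G_B$. Since $D\cup A\subseteq B$, induction shows that $F(\mathrm{head}(e),\mathrm{arr}_B(e),B)$ is true. ∎

Call an arc $f$ *$D$-good* if $F(\mathrm{head}(f),\mathrm{arr}_D(f),D)$ is true.

**Lemma 3.2.** *Let $v\ne z$. If no $D$-good arc is available at $(v,t)$ in $G_D$, then $F(v,t,D)$ is false. Otherwise let $f$ be any such arc. If $f\in D$ or $|D|=x$, then $F(v,t,D)$ is true. If not, then $F(v,t,D)=F(v,t,D+f)$.*

*Proof.* Without a good arc, the empty announcement wins for the adversary. If an announcement does not contain $f$, then the traveler wins by taking $f$, by Lemma 3.1. If $f\in D$ or $|D|=x$, there are no other announcements. Otherwise, the announcements containing $f$ are exactly the sets $A+f$ where $A$ is an announcement in $(v,t,D+f)$. Their joint contribution to (1) is $F(v,t,D+f)$. ∎

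In particular, for $v\neq z$,

$$F(v,t,D)=\bigvee_{e}\Big(F\big(\mathrm{head}(e),\mathrm{arr}_D(e),D\big)\wedge F(v,t,D+e)\Big).\tag{2}$$

Here $e$ ranges over the arcs available in $G_D$, and the second conjunct is dropped if $e\in D$ or $|D|=x$.

### 3.1 The Algorithm

By Lemma 3.1, there is a *deadline* $L_D(v)\in\{0,1,\dots,\infty\}$ such that $F(v,t,D)$ holds exactly for $t\le L_D(v)$. We have $L_D(z)=\infty$, and $L_D(v)=0$ if $v\neq z$ and no $D$-good arc leaves $v$. Otherwise, let $f$ be a $D$-good arc out of $v$ that maximizes $t_D(f)$. Lemma 3.2 gives

$$L_D(v)=\begin{cases}t_D(f)&\text{if } f\in D\text{ or }|D|=x,\\ \min\{t(f),L_{D+f}(v)\}&\text{otherwise.}\end{cases}\tag{3}$$

Thus only one delay per vertex has to be examined. The last delay needs no recursion at all.

**Lemma 3.3.** *Let $|D|=x-1$. After $O(m\log m)$ preprocessing time, we can compute $L_{D+f}(v)$ for any arc $f\notin D$ with tail $v$ in $O(\mathrm{outdeg}(v)+\log m)$ time.*

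*Proof.* The set $D+f$ exhausts the budget. So $L_{D+f}(v)$ is the latest departure time of a walk from $v$ to $z$ in $G_{D+f}$, or $0$ if there is none.

Sort the arcs out of each vertex by $t_D$. Build a static digraph with a node $z$ and two nodes $p_e,r_e$ for each arc $e$. Let $\mathrm{entry}(u,t)$ be $z$ if $u=z$. Otherwise let it be $p_e$ for the first arc $e$ available at $(u,t)$ in $G_D$, if there is one. Add the following edges whenever their ends exist:

- $p_e\to r_e$;
- $p_e\to p_{e'}$, where $e'$ is the next arc with the same tail;
- $r_e\to\mathrm{entry}(\mathrm{head}(e),\mathrm{arr}_D(e))$.

Paths from $r_e$ to $z$ correspond to walks to $z$ in $G_D$ that begin with $e$. The digraph has size $O(m)$. We compute the dominator tree of its reverse, rooted at $z$, in $O(m\log m)$ time [16]. Using pre- and postorder numbers, we can then test in constant time whether a node reaches $z$ and whether it can do so avoiding another given node.

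A walk in $G_{D+f}$ that avoids $f$ is a walk in $G_D$ that avoids $f$. The latest one is found by testing, for each arc $e\ne f$ out of $v$, whether $r_e$ reaches $z$ avoiding $r_f$. A walk that uses $f$ may be assumed to begin with it, at time $t(f)+\delta$. After this ride neither version of $f$ is available. So such a walk exists if and only if $\mathrm{entry}(\mathrm{head}(f),\mathrm{arr}(f)+\delta)$ exists and reaches $z$. ∎

**Theorem 3.4.** *RCG can be solved in $O(n^{x-1}m\log m)$ time and $O(xm)$ space.*

*Proof.* To compute $L_D$ for $|D|<x$, we scan the arcs by decreasing $t_D$, as in connection scanning [9]. Initially only $z$ is *settled*. When we meet the first $D$-good arc $f$ out of a vertex $v$, we settle $v$ by computing $L_D(v)$ from (3). The value $L_{D+f}(v)$ comes from Lemma 3.3 if $|D|=x-1$, and from a recursive call otherwise. Vertices that are never settled have deadline $0$.

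When arc $e$ is scanned, every unsettled vertex has deadline at most $t_D(e)<\mathrm{arr}_D(e)$. Hence $e$ is $D$-good if and only if its head is settled and has deadline at least $\mathrm{arr}_D(e)$. This is a constant-time test.

Each call takes $O(m\log m)$ time and $O(m)$ space, apart from at most $n-1$ recursive calls. The recursion has at most $x$ levels and at most $\sum_{i<x}(n-1)^i\le n^{x-1}$ calls. The traveler wins if and only if $L_\emptyset(s)\ge1$. ∎

### 3.2 A Monotone Circuit

The algorithm above is not monotone, and using (2) alone would cost an extra factor of $m$. We therefore treat the last delay in another way.

Let $|D|=x-1$. Let $a_D(f)$ state that $f$ is in service and that $z$ can be reached from $(\mathrm{head}(f),\mathrm{arr}_D(f))$ in $G_D$, using only arcs in service whose tail is not $\mathrm{tail}(f)$. Define $b_D(f)$ in the same way, but starting from $(\mathrm{head}(f),\mathrm{arr}(f)+\delta)$. Then $b_D(f)$ implies $a_D(f)$, and the two agree for $f\in D$.

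**Lemma 3.5.** *Consider the subgraph of arcs in service, a set $D$ of $x-1$ of its arcs, and $v\ne z$. Then $F(v,t,D)$ is true if and only if, among the arcs available at $(v,t)$ in $G_D$,*

*(i) one is $D$-good, and*

*(ii) two satisfy $a_D$ or one satisfies $b_D$.*

*Proof.* Condition (i) says that the traveler wins after the empty announcement. After an announcement $\{e\}$, the same arcs remain available, and the traveler wins if and only if some walk in $G_{D+e}$ reaches $z$. Such a walk can be shortened to leave $v$ only once. Hence the traveler wins after $\{e\}$ if and only if $b_D(e)$ holds or $a_D(f)$ holds for some available $f\ne e$. Condition (ii) guarantees this for every $e$.

Conversely, let $F(v,t,D)$ be true. The traveler wins against an idle adversary, so some available arc $f$ satisfies $a_D$. Suppose that it is the only one. If $f\in D$, then $b_D(f)$ holds. If $f\notin D$, the announcement $\{f\}$ shows that $b_D(f)$ holds. ∎

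We compute all these values together, by the divide-and-conquer method used for offline dynamic graph problems [11].

**Lemma 3.6.** *For fixed $x\ge3$, a monotone circuit with $O(m^x\log m)$ gates computes $a_D(f)$ and $b_D(f)$ for all arcs $f$ and all sets $D$ of size $x-1$.*

*Proof.* Give each arc $e$ two *rides*, $e^0$ (on time) and $e^1$ (delayed). Form a digraph on the rides and $z$. It has an edge $e^i\to f^j$ if $\mathrm{head}(e)=\mathrm{tail}(f)$ and $\mathrm{arr}(e)+i\delta\le t(f)+j\delta$. It has an edge $e^i\to z$ if $\mathrm{head}(e)=z$.

For a set $U$ of rides, let $R_U(\alpha,\beta)$ state that there is a path from $\alpha$ to $\beta$ whose inner nodes lie in $U$ and belong to arcs in service. The values $R_\emptyset$ are constants, and

$$R_{U+e^i}(\alpha,\beta)=R_U(\alpha,\beta)\vee\big(R_U(\alpha,e^i)\wedge y_e\wedge R_U(e^i,\beta)\big).\tag{4}$$

Let $U(D,f)$ contain, for each arc $e$ with $\mathrm{tail}(e)\ne\mathrm{tail}(f)$, the ride $e^1$ if $e\in D$ and the ride $e^0$ otherwise. Both $a_D(f)$ and $b_D(f)$ have the form $y_f\wedge R_{U(D,f)}(f^j,z)$.

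Store the arcs in an array. The arcs out of $v$ occupy an interval $J(v)$, padded with blanks to the next power of two, and these intervals are placed by decreasing length. Pad the whole array to a length $m'\le4m$ that is a power of two. Then every $J(v)$ is *dyadic*, that is, it arises from the array by repeated halving. Two dyadic intervals are nested or disjoint.

A *box* of width $h$ is a tuple $B=(I_0,\dots,I_{x-1})$ of dyadic intervals of length $h$. Its *terminals* are $z$ and the rides of the arcs in these intervals, so there are $O(h)$ of them. Put

$$U(B)=\{e^0 : e\notin I_0\cup\dots\cup I_{x-1}\text{ and }J(\mathrm{tail}(e))\cap I_0=\emptyset\}.$$

For every box $B$ we compute $R_{U(B)}$ on all pairs of its terminals. For the box of width $m'$, we have $U(B)=\emptyset$.

Any other box $B$ has a parent $B'=(I'_0,\dots,I'_{x-1})$ of twice the width with $I_j\subset I_j'$ for all $j$. Clearly $U(B')\subseteq U(B)$. We claim that every $e^0\in U(B)\setminus U(B')$ is a terminal of $B'$. If not, then $e$ lies in no $I'_j$, so $J(\mathrm{tail}(e))$ meets $I_0'$ without being contained in it. It therefore contains $I_0'\supset I_0$, which contradicts $e^0\in U(B)$.

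Hence the table of $B$ follows from that of $B'$ by applying (4) for $O(h)$ rides, each time on the $O(h^2)$ pairs of terminals of $B'$. Summing over all widths gives $\sum_h (m'/h)^x\cdot O(h^3)=O(m^x\log m)$ gates, because $x\ge3$.

Finally, given $D$ and $f$, take a box $B$ of width one in which $I_0$ holds $f$ and the other intervals hold the arcs of $D$. Then $U(D,f)$ arises from $U(B)$ by adding at most $x-1$ rides $e^1$ with $e\in D$. These are terminals of $B$, so $O(1)$ further gates suffice. ∎

**Theorem 3.7.** *For every fixed $x\ge3$, we have $C_x(m)=O(m^x\log m)$.*

*Proof.* We compute $F(v,t,D)$ for all relevant positions and all $|D|<x$, correctly whenever all arcs of $D$ are in service.

For $|D|=x-1$ we use Lemmas 3.5 and 3.6. The arcs available at $(v,t)$ form a suffix of the arcs out of $v$, sorted by $t_D$. A linear number of gates computes "at least one" and "at least two" for all suffixes of a list. For condition (i), the list entries are $y_e\wedge F(\mathrm{head}(e),\mathrm{arr}_D(e),D)$. Each such $D$ thus costs $O(m)$ gates.

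For $|D|\le x-2$ we use (2), adding the conjunct $y_e$ to each term. This conjunct masks the value for $D+e$ when $e$ is out of service. Each such $D$ costs $O(m^2)$ gates.

Every value depends only on later times or larger sets, so the circuit is acyclic. It has $O(m^x)$ gates besides those of Lemma 3.6. ∎

## 4 Lower Bounds on the Exponent of RCG

All our reductions pass through one intermediate model. A *marking program* is a directed acyclic graph with a root. Each node $p$ has a truth value $\mathrm{val}(p,M)$ that depends on a set $M$ of marked nodes. There are four kinds of nodes.

- A *choice node* $p$ has a set of successors $q$, and $\mathrm{val}(p,M)=\bigvee_q\mathrm{val}(q,M)$.
- A *checkpoint* $g$ has a side successor and a main successor, and
$$\mathrm{val}(g,M)=\mathrm{val}(\mathrm{side}(g),M+g)\wedge\mathrm{val}(\mathrm{main}(g),M).$$
The main successor and its conjunct may be absent. In that case $g$ is called a *marker*.
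- An *accepting leaf* is always true.
- A *probe* is a leaf that names a checkpoint $g$, and it is true if and only if $g\in M$. We then call $g$ *probed*. The name is not an edge of the program.

The word "leaf" refers only to the last two kinds. The program *accepts* if $\mathrm{val}(\mathrm{root},\emptyset)$ is true. It is *plain* if every probed checkpoint is a marker. Its *size* is its number of nodes and edges.

A *ranking* assigns to each node a number $h(p)\in\{0,\dots,x\}$ such that

- leaves have rank $0$ and probed checkpoints have rank at least $2$,
- the rank does not increase along any edge, and
- the rank strictly decreases along side edges.

A program given with such a ranking *has rank $x$*. The rank of a node will be the budget that the adversary is supposed to have there.

### 4.1 Construction of the Temporal Graph

Take a program of size $\sigma$ and rank $x$. Marking an unprobed checkpoint changes no value. We may therefore insert chains of unprobed markers into the edges and above the root until the ranking is *tight*: the root has rank $x$, each side edge lowers the rank by exactly one, and all other edges preserve it. The size is now $O(x\sigma)$.

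Number the nodes $1,\dots,K$ in topological order. Let $\tau(p)$ be three times the number of $p$, and let $T=3K$. Set $\delta=1$ if the program is plain and $\delta=T$ otherwise. The vertices of $G$ are the nodes, a vertex $g'$ for each checkpoint $g$, and three vertices $w,w',z$. The start $s$ is the root and the budget is $x$. All traversal times are $1$, so we write arcs as $(u,v,t)$.

Some arcs are called *safe*. If $\delta=T$, a safe arc stands for $x+1$ parallel copies. If $\delta=1$, it is a single arc. In both cases, a traveler who is in time for a safe arc with label $t$ can reach its head by time $t+2$, whatever the adversary does.

**Choice gadget.** A choice node $p$ has a safe arc $(p,q,\tau(p))$ to each successor $q$.

**Checkpoint gadget.** A checkpoint $g$ has a safe *side arc* $(g,\mathrm{side}(g),\tau(g))$. It also has a single arc $e_g$ to $g'$, which is followed without slack by a safe *onward arc*:

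| | $e_g$ | onward arc |
|---|---|---|
| $g$ has a main successor | $(g,g',\tau(g))$ | $(g',\mathrm{main}(g),\tau(g)+1)$ |
| $g$ is a marker | $(g,g',T)$ | $(g',z,T+1)$ |

If $g$ is probed, we also add $(g',w,2T+1)$. Delaying $e_g$ corresponds to marking $g$.

**Leaf gadget.** A probe $p$ that names $g$ has the arc $(p,g,T)$. An accepting leaf $p$ has the arc $(p,w,2T+1)$.

**Budget test.** Finally, we add $(w,w',2T+2)$ and $(w',z,2T+3)$.

The instance has $O(x^2\sigma)$ arcs, and it is plain if the program is. The next observation follows directly from the labels.

**Observation 4.1.** *(a) A traveler at $(w,2T+2)$ wins if and only if the adversary has no budget left.*

*(b) If $g$ is probed and $e_g$ is delayed, then $e_g$ departs no earlier than $T+1$ and arrives no later than $2T+1$.*

**Lemma 4.2.** *If the program accepts, then the traveler has a winning strategy.*

*Proof.* The traveler moves along the program and keeps a set $M$, which is initially empty. The invariant is that each node $p$ on the way is reached by time $\tau(p)$, with

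$$\mathrm{val}(p,M)\text{ true},\qquad |M|=x-h(p),\qquad e_g\text{ delayed for all }g\in M.$$

At a choice node, the traveler takes the safe arc to a true successor.

At a checkpoint $g$, the traveler looks at $e_g$ after the announcement. If it is delayed, they take the side arc and add $g$ to $M$. If not, they take $e_g$ and then the onward arc. This leads to $z$, or to $\mathrm{main}(g)$ by time $\tau(g)+3\le\tau(\mathrm{main}(g))$. The invariant is preserved because the ranking is tight and no node is repeated.

Unless they have already won, the traveler arrives at a true leaf with $|M|=x$. The budget is then exhausted, and the delayed arcs are exactly the $e_g$ with $g\in M$. From an accepting leaf, the traveler goes to $w$. From a probe that names $g\in M$, they reach $g$ at time $T+1$ and continue via $g'$ to $w$, by Observation 4.1(b). They win by Observation 4.1(a). ∎

For the converse, note that the traveler may take a side arc although $e_g$ is on time. This leaves the adversary a spare delay, which it keeps for the budget test.

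**Lemma 4.3.** *If the program does not accept, then the adversary has a winning strategy.*

*Proof.* Before the budget test, the adversary delays only arcs of the form $e_g$. So a traveler who rides a delayed $e_g$ misses the onward arc. By Observation 4.1(a), it suffices to show that the traveler gets stuck or reaches $w$ while some budget remains.

Let $M$ be the set of checkpoints $g$ with $e_g$ delayed, and let $r=x-|M|$ be the remaining budget. As long as the traveler moves along the program, the adversary maintains the following invariant. Each node $p$ is reached by time $\tau(p)$, and

$$r>h(p),\qquad\text{or}\qquad r=h(p)\text{ and }\mathrm{val}(p,M)\text{ is false}.\tag{5}$$

This holds at the root. At a choice node the adversary does nothing, and (5) holds at every successor. At a checkpoint $g$ we have $r\ge h(g)\ge1$, and there are two cases.

*Case 1: $r>h(g)$, or $\mathrm{val}(\mathrm{side}(g),M+g)$ is false.* The adversary delays $e_g$. If the traveler takes the side arc, then budget and rank both drop by one, and (5) holds again. If the traveler takes $e_g$, they can continue only to $w$, and only if $g$ is probed. In that case the remaining budget is at least $h(g)-1\ge1$.

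*Case 2: $r=h(g)$ and $\mathrm{val}(\mathrm{side}(g),M+g)$ is true.* By (5), $g$ has a main successor and $\mathrm{val}(\mathrm{main}(g),M)$ is false. The adversary does nothing at $g$ and $g'$. At $\mathrm{side}(g)$, the first alternative of (5) holds. At $\mathrm{main}(g)$, the second one holds. If the traveler goes from $g'$ to $w$, the budget is still $r\ge1$.

It remains to consider the leaves. At an accepting leaf, (5) gives $r\ge1$, and the only arc leads to $w$. From a probe that names $g$, the traveler must go to $(g,T+1)$. All arcs out of $g$ have original labels at most $T$, so the traveler is stuck unless $g\in M$. If $g\in M$, then the probe is true and (5) gives $r\ge1$. The only way on is then the delayed arc $e_g$, followed by the arc to $w$. ∎

### 4.2 Proving the Lower Bounds

A *network* is a directed acyclic multigraph with a source and a sink, in which some edges carry labels. Suppose that the labels are nodes of a marking program. We *attach* the network to the program as follows.

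- The sink becomes an accepting leaf, and every other vertex becomes a choice node.
- Unlabeled edges are kept.
- A labeled edge from $u$ to $v$ becomes a checkpoint. It is a successor of $u$, its main successor is $v$, and its side successor is the label.

Main edges leave $M$ unchanged, so unfolding the definition of $\mathrm{val}$ gives the following.

**Observation 4.4.** *The source of an attached network is true under $M$ if and only if there is a source–sink path on which every checkpoint $g$ has $\mathrm{val}(\mathrm{side}(g),M+g)$ true. All new nodes other than the sink can be given one common rank, larger than the ranks of the labels.*

Thus a whole network costs only one delay. In what follows, *formulas* are built from literals and constants by binary $\wedge$ and $\vee$. A formula with $S$ leaves yields a network of size $O(S)$ in the usual way. Conjunction is series composition and disjunction is parallel composition. A literal is a labeled edge, true is an unlabeled edge, and false is a missing edge.

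**Lemma 4.5.** *Let $x\ge2$ and $\Phi=Q_1\xi_1\dots Q_N\xi_N\,\varphi$, where the formula $\varphi$ has $S$ leaves and may also contain unnegated free variables $\eta_j$. In time $2^{N/x}\,\mathrm{poly}(x,N,S)$ we can construct an RCG instance with budget $x$ and $O(x^2(x+S)2^{N/x})$ arcs, among them an arc $c_j$ for each $\eta_j$, such that the following holds. For every assignment to the free variables, $\Phi$ is true if and only if the traveler wins after the arcs $c_j$ with false $\eta_j$ are deleted. If all quantifiers are existential, the instance is plain.*

*Proof.* Add dummy variables and split the prefix into $x$ blocks of $b=\lceil N/x\rceil$ consecutive variables. Expanding the quantifiers of block $i$ into $\wedge$ and $\vee$ gives a formula $\Theta_i$ with one leaf for each assignment $\alpha$ to that block. In $\Theta_x$, replace leaf $\alpha$ by a copy of $\varphi$ in which the last block is set to $\alpha$. Attach the networks of $\Theta_x,\dots,\Theta_1$, and call their sources $s_x,\dots,s_1$. The root is $s_1$, and the labels are as follows.

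- For $i<x$, the edge for leaf $\alpha$ of $\Theta_i$ has label $s_{i+1}$. Call its checkpoint $g_{i,\alpha}$.
- In $\Theta_x$, all edges for a literal $\ell$ on block $i<x$ share one label. It is a choice node whose successors are probes naming those $g_{i,\alpha}$ for which $\alpha$ satisfies $\ell$.
- In $\Theta_x$, all edges for $\eta_j$ share one label $p_j$. It is an accepting leaf if $\eta_j$ is true, and a choice node without successors otherwise.

The labels of $\Theta_x$ get rank $0$, and the network of $\Theta_i$ gets rank $x-i+1$. The probed checkpoints lie in networks with $i<x$, so they have rank at least $2$. The program has rank $x$ and size $O((x+S)2^b)$.

We claim that $s_i$ is true under $\{g_{1,\alpha_1},\dots,g_{i-1,\alpha_{i-1}}\}$ if and only if $\Phi$ is true with its first $i-1$ blocks fixed to $\alpha_1,\dots,\alpha_{i-1}$. For $i=x$, each label has the truth value of its literal, and marking an unprobed checkpoint of $\Theta_x$ does not change this. So the claim follows from Observation 4.4. For $i<x$, it follows from the same observation and the claim for $i+1$. Hence the program accepts if and only if $\Phi$ is true.

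Now apply Lemmas 4.2 and 4.3. The temporal graph depends on $\eta_j$ only through the presence of the arc $c_j=(p_j,w,2T+1)$.

If all quantifiers are existential, then the main successor of each $g_{i,\alpha}$ is an accepting leaf. Dropping it changes no value and makes the program plain. ∎

For the unconditional bound we use the following theorem of Alon and Boppana [3]. *For every fixed $k\ge3$, a monotone circuit that decides from the edge variables of a $q$-vertex graph whether it has a $k$-clique needs $\Omega(q^k/\log^k q)$ gates.*

**Theorem 4.6.** *For every fixed $x\ge2$, we have $C_x(m)\ge m^{x-o(1)}$, even if only plain instances are considered. Consequently, for every fixed $x\ge3$,*
$$\lim_{m\to\infty}\frac{\log C_x(m)}{\log m}=x.$$

*Proof.* Fix $d\ge2$, put $k=xd$, and let $q$ be a power of two. Identify the vertices of a $q$-vertex graph with bit strings of length $\log_2 q$, and let $\eta_{\{u,v\}}$ be its edge variables. The graph has a $k$-clique if and only if there are strings $X_1,\dots,X_k$ with

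$$\bigwedge_{i<j}\ \bigvee_{u\ne v}\big(X_i=u\ \wedge\ X_j=v\ \wedge\ \eta_{\{u,v\}}\big).$$

This formula has $N=k\log_2q$ existential variables and $O(q^2\log q)$ leaves. Lemma 4.5 turns it into a plain instance with $O(q^{d+2}\log q)$ arcs, which is at most $q^{d+3}$ for large $q$.

In the winning function of this instance, set $y_e$ to true for all arcs other than the $c_{\{u,v\}}$. The result is the $k$-clique function. So every monotone circuit for the winning function has $\Omega(q^{xd-1})$ gates.

Given a large $m$, choose the largest power of two $q$ with $q^{d+3}\le m$. We obtain $C_x(m)=\Omega\big(m^{(xd-1)/(d+3)}\big)$ for every fixed $d$, and this exponent tends to $x$ as $d$ grows. Theorem 3.7 supplies the upper bound. ∎

We turn to arbitrary algorithms. We avoid the Exponential Time Hypothesis and its strong form, since subexponential algorithms for $k$-SAT were announced in 2026 (see [5]). To our knowledge, the following two hypotheses remain open.

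- The hypothesis of Cygan et al. [7] says that CNF formulas of unbounded clause width admit no $2^{(1-\varepsilon)N}\,\mathrm{poly}(S)$-time satisfiability test for any $\varepsilon>0$.
- The Satisfiability Hypothesis [19, 5] says that CNF formulas of bit length $L$ admit no $O(2^{L^{1-\varepsilon}})$-time satisfiability test for any $\varepsilon>0$.

Part (a) below needs less than the first hypothesis, because it allows arbitrary formulas and arbitrary quantifier prefixes.

**Theorem 4.7.** *(a) Let $x\ge2$ and $0<\varepsilon\le1$. If RCG with budget $x$ can be solved in $O(m^{x-\varepsilon})$ time, then prenex quantified Boolean formulas with $N$ variables and $S$ leaves can be evaluated in $2^{(1-\varepsilon/x)N}\,\mathrm{poly}(N,S)$ time.*

*(b) If such an algorithm exists for plain instances, then the same time bound holds for formula satisfiability, and the hypothesis of Cygan et al. fails.*

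*(c) Under the Satisfiability Hypothesis, plain instances cannot be solved in time $2^{x^{O(1)}}m^{O(x^{1-\varepsilon})}$ for any $0<\varepsilon<1$.*

*Proof.* For (a) and (b), Lemma 4.5 gives $m=O(S\cdot2^{N/x})$. The construction also fits within the claimed time, since $1/x\le1-\varepsilon/x$.

For (c), apply Lemma 4.5 to a CNF of length $L$ with $x=\lceil L^\gamma\rceil$. Choose $0<\gamma\le1/2$ so small that the first factor of the running time is $2^{O(\sqrt L)}$. Since $m\le2^{L/x}L^{O(1)}$, the logarithm of the total time is

$$O\big(\sqrt L+x^{1-\varepsilon}(L/x+\log L)\big)=O(L^{1-\gamma\varepsilon}).$$

This contradicts the hypothesis. ∎

## 5 RCG is AW[SAT]-hard for the Number of Delays

The logic $\mathrm{FO(TC^1)}$ extends first-order logic by formulas $[\mathrm{TC}_{u,v}\,\chi](u',v')$, see for example [6]. Such a formula states that $v'$ is reachable from $u'$ in the digraph of all pairs $(u,v)$ that satisfy $\chi$. The other free variables of $\chi$ are held fixed. In the *model checking* problem, we are given a finite relational structure $\mathfrak A$ and a sentence, and we ask whether the sentence holds in $\mathfrak A$. The parameter is the length of the sentence.

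**Lemma 5.1.** *RCG reduces in polynomial time to model checking an $\mathrm{FO(TC^1)}$ sentence that depends only on $x$.*

*Proof.* The universe consists of the arcs and the relevant positions. Unary relations Start and Goal hold $(s,1)$ and the positions at $z$. The relation $\mathrm{OnTime}(u,e,v)$ says that the undelayed arc $e$ is available at position $u$ and leads to position $v$. The relation $\mathrm{Late}(u,e,v)$ says the same for the delayed arc.

For $i=x,\dots,0$, define $\psi_i(p,d_1,\dots,d_i)$, with fresh bound variables, as

$$\exists p'\,\big(\mathrm{Goal}(p')\wedge[\mathrm{TC}_{u,v}\,\exists e\,\chi_i](p,p')\big),$$

where $\chi_i$ is

$$\big(e\in\{d_1,\dots,d_i\}\wedge\mathrm{Late}(u,e,v)\big)\vee\big(e\notin\{d_1,\dots,d_i\}\wedge\mathrm{OnTime}(u,e,v)\wedge\psi_{i+1}(u,d_1,\dots,d_i,e)\big).$$

The last conjunct is dropped for $i=x$. Unfolding (2) for a fixed set $D$ shows, by downward induction on $i$, that $\psi_i$ expresses $F(p,\{d_1,\dots,d_i\})$ for distinct arcs $d_1,\dots,d_i$. The required sentence is $\exists p\,(\mathrm{Start}(p)\wedge\psi_0(p))$. ∎

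**Lemma 5.2.** *Model checking for $\mathrm{FO(TC^1)}$ reduces in polynomial time to plain instances of RCG in which $x$ is linear in the length of the sentence.*

*Proof.* We may assume that the sentence uses only $\neg,\wedge,\exists$ and TC, and that it binds each variable once. We build a plain marking program.

Each marker carries a *tag*, which assigns elements of $\mathfrak A$ to at most two variables. A set $M$ *represents* an assignment $\beta$ if $\beta$ is the union of the tags of the markers in $M$. For a variable $u$ and an element $a$, let $[u=a]$ be a choice node over probes of all markers whose tag sets $u$ to $a$. Let $[u\ne a]$ be a choice node over the nodes $[u=a']$ with $a'\ne a$. These nodes have rank $0$. They have their intended values whenever $M$ represents an assignment that is defined on $u$.

For each subformula $\psi$ and each truth value $c$, we construct a node $p_\psi^c$ with the following property. Let $\beta$ assign exactly the variables in whose scope $\psi$ lies, and let $M$ represent $\beta$. Then $\mathrm{val}(p_\psi^c,M)$ is true if and only if $\psi$ has value $c$ under $\beta$.

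The value of $\psi$ is determined by polynomially many bits of two types:

1. whether $\beta(u)=a$, for a variable $u$ assigned by $\beta$ and an element $a$;
2. the value of an immediate subformula $\chi$ under $\beta\cup\gamma$, where $\gamma$ assigns the zero, one or two variables bound by the outermost operator of $\psi$.

Given $\mathfrak A$, $\psi$ and these bits, deciding whether $\psi$ is true is a table lookup, a Boolean operation, or a reachability test. It is therefore in NL. By the theorem of Immerman and Szelepcsényi that NL = coNL [15, 20], so is deciding whether $\psi$ is false.

Take the machine for the value $c$, give it a step counter, and fix $\mathfrak A$ and $\psi$. Its configuration graph is a network that can be built in polynomial time. An edge that reads a bit is labeled with the value that this bit must have. For bits of the first type, we use $[u=a]$ or $[u\ne a]$ as the label. For a bit of the second type with required value $c'$, we use a new marker with tag $\gamma$ and side successor $p_\chi^{c'}$.

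Attach this network, and let $p_\psi^c$ be its source. The checkpoints of the network itself carry no tags, so marking them does not change the represented assignment. The required property now follows by induction from Observation 4.4.

If $\psi$ has height $d$ in the syntax tree, with atoms at height $1$, we give its networks rank $2d-1$ and their new markers rank $2d-2$. Markers occur only for $d\ge2$, so this is a ranking. Only markers are probed. The root is the node $p_\psi^{\mathrm{true}}$ of the whole sentence, and Lemmas 4.2 and 4.3 finish the proof. ∎

The class AW[SAT] consists of the problems that have a parameterized reduction to the following one [2, 12]. We are given a propositional formula $\theta$, a partition $X_1,\dots,X_\ell$ of its variables, and numbers $k_1,\dots,k_\ell$. Two players alternately choose $k_i$ variables from $X_i$, for $i=1,\dots,\ell$. We ask whether the first player can ensure that $\theta$ holds when exactly the chosen variables are true. The parameter is $\ell+\sum_ik_i$. This class contains W[$t$] for every $t$.

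**Theorem 5.3.** *RCG with parameter $x$ is equivalent, under parameterized reductions, to model checking for $\mathrm{FO(TC^1)}$. It is AW[SAT]-hard even on plain instances. Hence it has no $f(x)\cdot(nm)^{O(1)}$-time algorithm with computable $f$ unless FPT = AW[SAT].*

*Proof.* The equivalence is given by Lemmas 5.1 and 5.2. For hardness, we express the problem above in $\mathrm{FO(TC^1)}$. The structure holds the sets $X_i$ and the network of $\theta$. Two ternary relations record the edges labeled by positive and by negative literals, together with their variables.

The sentence quantifies alternately over $k_i$ distinct elements of $X_i$. It then states that the sink is reachable from the source along edges whose literal is true. A variable is true if and only if it equals one of the quantified elements, so the length of the sentence is bounded by a function of the parameter. Now apply Lemma 5.2. ∎

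## 6 Conclusion

Three questions remain. First, for $x=2$ we have not determined the monotone exponent. Theorem 4.6 gives $m^{2-o(1)}$, whereas the construction of Section 3.2 uses $O(m^3)$ gates.

Second, our lower bounds are stated in terms of $m$, while real timetables have far more connections than stations. We do not know whether the factor $n^{x-1}$ in Theorem 3.4 is necessary in that regime.

Third, our bounds for arbitrary algorithms are conditional. Proving outright that their exponent is unbounded in $x$ would separate P from PSPACE. It may be more tractable to ask for a converse of Theorem 4.7(a): would an exponentially faster algorithm for quantified Boolean formulas lower the exponent of the game for some $x$?
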